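# The Rank Ceiling: Regular Simplices Minimize Expected Log-Rank for Large Vocabularies under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based schedules for continuous diffusion language models track how far noise pushes the source token down the cosine ranking. We ask how much a better embedding could slow this decay. For top-1 retention, the answer is given by the Weak Simplex Conjecture, proved in 2026. That result does not cover the logarithmic rank behind LLaCO's schedule, which depends on the whole ranking.

We consider $V$ distinct unit vectors, a uniform source and isotropic Gaussian noise. We prove that, once $V$ exceeds an absolute constant, the regular simplex uniquely minimizes the expected logarithmic rank at every signal-to-noise ratio. The inequality has no error term. It extends to every completely alternating loss of the rank, including fractional moments and negative reciprocal rank. Some restriction on the loss is necessary: for every even $V\ge4$, antipodal vocabularies beat the simplex at keeping the source in the top half.

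We do not compute the vocabulary threshold, so we also give an explicit approximate bound for every $V$. At LLaCO's vocabulary size, no embedding improves on the expected log-rank of the orthogonal model by more than $0.0041$ nats.

## 1 Introduction

A continuous diffusion language model corrupts a token embedding until other tokens match the state better than the source does. Several methods place their timesteps according to this loss of identity [1, 3]. Jia et al. [1] compare three summaries of the source's rank: whether it is first, the rank itself, and its logarithm. The logarithm gives their best schedule.

They predict all three summaries with a surrogate in which the tokens are orthogonal. On pretrained embeddings, this surrogate slightly overestimates retention over the main decay interval. That observation raises an extremal question: could a different geometry retain more rank than the surrogate predicts?

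The two extreme summaries are understood. The expected rank is a sum over pairs, and Jensen's inequality shows that the regular simplex minimizes it. Mulgund [4] proved that the simplex also maximizes top-1 retention. Neither argument gives the exact optimum for the logarithm. Nor can one hope that the simplex is best at every rank cutoff, as we show by an example.

In this paper, we write the logarithmic rank as a positive mixture of error probabilities on random shortlists of tokens (Sec. 3.1). We then prove that, for large vocabularies, the simplex is optimal for all shortlist lengths at once (Secs. 3.2 and 4). Our contributions concern unit embeddings, a uniform source and isotropic Gaussian noise:

- For all sufficiently large $V$, we determine the exact minimum of every completely alternating rank loss at every noise level. The regular simplex is the only minimizer.
- We show that this fails for general increasing losses at every even $V\ge4$.
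- For every $V$, we bound explicitly how far an embedding can improve on the log-rank of the orthogonal surrogate.

## 2 Related Work

### 2.1 Schedules from Identity Decay

Timesteps have been allocated using the training loss [2] and using token-identity statistics [3]. LLaCO [1] treats retention as a weighted count of overtaking events, and predicts it for a given embedding. We keep its Gaussian competition model and optimize over the embedding.

### 2.2 Optimality of the Simplex

The closest result is Mulgund's proof of the Weak Simplex Conjecture [4]. Its equality case was obtained there and by Su et al. [5]. Later work strengthens the comparison of Gaussian maxima [6] and proves a spherical version [7]. These theorems concern the largest score in the full vocabulary, which is the case $k=V$ of our Theorem 1. The analogous statement under an average-energy constraint is false [8].

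Cohn and Kumar [9] introduced universal optimality for completely monotone pair potentials. We borrow their idea of optimizing over a whole cone of objectives, although our objectives involve interactions of every order. Moments of the posterior rank are known in information theory as guessing moments [10].

### 2.3 Gaussian Correlation Inequalities

Nakamura and Tsuji [11] extended Royen's inequality [12] to several centered log-concave functions. Mulgund [4] made such inequalities applicable to one-sided events by exponential tilting. We use his tilting argument, and his lift of the simplex to an orthonormal system.

Our addition is to tilt blocks of tokens. A random shortlist is unbalanced even if the vocabulary is balanced, and tilting pays for this imbalance. We show that correlations inside the blocks yield a larger gain.

## 3 Theoretical Analysis

### 3.1 Shortlist Decomposition

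**Competition model.** A *vocabulary* consists of $V\ge2$ distinct unit vectors $u_1,\dots,u_V\in\mathbb R^d$, with $d$ arbitrary. The source $I$ is uniform. Following [1], the state is proportional to $u_I+\kappa z$ with $z\sim\mathcal N(0,I_d/d)$. Equivalently, we observe
$$y=hu_I+g,\qquad g\sim\mathcal N(0,I_d),\qquad h=\sqrt d/\kappa .$$
Vocabularies are always compared at the same $h\in(0,\infty)$. The overtaking count and the rank are
$$M=\#\{j:\langle u_j,y\rangle>\langle u_I,y\rangle\},\qquad r=1+M.$$

The regular simplex has all similarities equal to $-1/(V-1)$, and we mark its statistics by $\triangle$. We write $\phi,\Phi,\bar\Phi$ for the standard normal density, distribution function and tail, and put
$$\theta=h\sqrt{V/(V-1)},\qquad p_k(x)=\int\phi(t)\,\Phi(t+x)^{k-1}\,dt .$$

**Shortlist retention.** Draw $k-1$ competitors uniformly without replacement from the other tokens. The source beats all of them with probability
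$$P_k=\mathbb E\binom{V-1-M}{k-1}\Big/\binom{V-1}{k-1}.\tag{1}$$
Thus $P_V$ is top-1 retention, and $P_2=1-\mathbb EM/(V-1)$.

**Rank losses.** Let $f^{[n]}$ be the $n$-th forward difference of $f:\{0,\dots,V-1\}\to\mathbb R$. The loss $f$ is *completely alternating* if
$$(-1)^{n-1}f^{[n]}(x)\ge0\qquad\text{whenever } n\ge1 \text{ and } x+n\le V-1.$$
Examples are $\mathbb I\{M>0\}$ and every function with a completely monotone derivative. The latter include $\ln(1+r)$, $\ln r$, $-1/r$, $-1/\log_2(1+r)$, and $r^\alpha$ for $0<\alpha\le1$.

**Proposition 1 (Shortlist decomposition).** *If $f$ is nonconstant and completely alternating, then*
$$\mathbb Ef(M)=f(0)+\sum_{k=2}^V\lambda_k(1-P_k),$$
*where the weights $\lambda_k\ge0$ are not all zero and depend only on $f$ and $V$. For the loss $\ln(1+r)$, they satisfy $\lambda_k\le1/(k-1)$* (Appendix A.1).

Log-rank therefore measures accuracy when a context leaves a random set of plausible tokens, averaged over the size of that set.

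### 3.2 The Rank Ceiling

**Theorem 1 (Optimality on all shortlists).** *There are absolute constants $k_0$ and $V_0$ with the following property. Let $2\le k\le V$, and suppose that $k\ge k_0$ or $V\ge V_0$. Then every vocabulary satisfies, for every $h>0$,*
$$P_k\le P_k^\triangle=p_k(\theta),$$
*with equality only for the regular simplex.*

Neither constant depends on $d$ or $h$. Proposition 1 turns this into a statement about rank.

**Corollary 1 (Rank ceiling).** *Let $V\ge V_0$ and $h>0$, and let $f$ be nonconstant and completely alternating. Then*
$$\mathbb Ef(M)\ge\mathbb Ef(M^\triangle),$$
*with equality only for the regular simplex. Given $Y\sim\mathcal N(0,1)$, the count $M^\triangle$ has law $\operatorname{Bin}(V-1,\bar\Phi(Y+\theta))$.*

This law is the orthogonal surrogate of [1] with $h$ replaced by $\theta$. After that correction, the surrogate is the exact upper envelope of the mean score
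$$\mathbb EK_{\log},\qquad K_{\log}=1-\frac{\ln(1+r)}{\ln(1+V)},$$
along the entire trajectory. LLaCO's $Q_{\log}$ further normalizes this score on each trajectory, and the corollary concerns the score before that step.

### 3.3 Scope of the Ceiling

**Hard cutoffs.** Monotonicity of the loss does not suffice.

**Proposition 2 (Failure for the top half).** *Let $V\ge4$ be even and $h>0$. Every vocabulary closed under $u\mapsto-u$ has $\Pr[r\le V/2]=\Phi(h)$. The regular simplex has $\Pr[r\le V/2]<\Phi(h)$* (Appendix A.6).

Even a regular polygon in the plane therefore beats the simplex at this cutoff.

**Arbitrary vocabulary sizes.** Let $r^\perp$ be the rank for $V$ orthonormal tokens at the same $h$.

**Proposition 3 (Explicit ceiling).** *Every vocabulary with $V\ge2$ satisfies, for every $h>0$,*
$$\mathbb E\ln(1+r)\ge\mathbb E\ln(1+r^\perp)-\sqrt{\beta_V/V},\qquad \beta_V=\tfrac14+\sqrt{(\ln V)/\pi}.$$

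For $V=130{,}068$, the size used in [1], the error term is below $0.0041$. This bound follows from [4] and Proposition 1 by a short argument (Appendix A.7). The exact result needs the analysis below.

## 4 Blockwise Comparison

### 4.1 Reduction to Gaussian Maxima

**Lifted tokens.** As in [4], define
$$v_i=\big(\sqrt{1-1/V}\,u_i,\;V^{-1/2}\big),\qquad \rho_{ij}=\langle v_i,v_j\rangle,\qquad X_i=\langle v_i,Z\rangle,$$
where $Z=(g,g_0)$ is standard Gaussian in $\mathbb R^{d+1}$. The quantity
$$\Delta=\frac1{V(V-1)}\sum_{i\ne j}\rho_{ij}^2$$
vanishes exactly for the simplex. In that case the $X_i$ are independent, and $j$ overtakes $I$ exactly when $X_j>X_I+\theta$. This gives the formulas for $P_k^\triangle$ and $M^\triangle$.

Let $\bar u$ be the mean token and $q=(\sqrt{V/(V-1)}\,\bar u,0)$. The row means of the correlations satisfy
$$m_i:=\frac1{V-1}\sum_{j\ne i}\rho_{ij}=\langle v_i,q\rangle,\qquad \bar m:=\frac1V\sum_im_i=\frac{V-1}{V}|q|^2\ge0.\tag{2}$$

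**Level gaps.** Let $S$ be a uniform $k$-subset of the vocabulary. Integrating the largest likelihood in $S$ gives
$$P_k=\frac{e^{-h^2/2}}k\,\mathbb Ee^{h\max_{i\in S}\langle u_i,g\rangle}=\frac{e^{-\theta^2/2}}k\,\mathbb Ee^{\theta\max_{i\in S}X_i}.$$
The second equality uses $\theta X_i=h\langle u_i,g\rangle+\theta g_0/\sqrt V$. Consequently,
$$P_k^\triangle-P_k=\frac{\theta e^{-\theta^2/2}}k\int_{\mathbb R}e^{\theta c}D_k(c)\,dc,\qquad D_k(c)=\Pr\Big[\max_{i\in S}X_i\le c\Big]-\Phi(c)^k,\tag{3}$$
where the probability averages over both $S$ and $Z$.

**The obstacle.** Mulgund proves $D_V(c)\ge0$ at every level. For shortlists this is false. The cross-polytope with $V\ge4$ vertices has
$$D_2(0)=\frac{(V-2)\arcsin(1/V)-\arcsin(1-2/V)}{2\pi(V-1)}<0 .$$
Applying his theorem separately to each shortlist gives only $P_k\le p_k(h\sqrt{k/(k-1)})$. We must instead offset losses at low levels by gains at high levels.

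### 4.2 Estimates at a Fixed Level

From here on, $\phi$ and $\Phi$ without arguments are evaluated at $c$, and $\eta=\phi/\Phi\le1+\max(-c,0)$. Both estimates below are proportional to $\Delta$, so they remain useful arbitrarily close to the simplex.

**Lemma 1 (Loss at any level).** *For all $2\le k\le V$ and $c\in\mathbb R$,*
$$D_k(c)\ge-5k^3(1+\eta^2)\,\Phi^k\Delta .$$

**Lemma 2 (Gain at high levels).** *There is an absolute $c_0>0$ such that, whenever $2\le k\le V$, $c\ge c_0$ and $k\phi\le c^5$,*
$$D_k(c)\ge\tfrac1{50}\,\phi^2\,\Phi^k\Delta .$$

Lemma 1 is proved in Appendix A.2. Lemma 2 is the main step and occupies Appendices A.3 and A.4.

### 4.3 Proof of Theorem 1

Assume $\Delta>0$. We must show that the integral in (3) is positive.

**Long shortlists.** Define $c_k>0$ by $k\phi(c_k)=c_k^5$. As $k\to\infty$, we have $c_k\sim\sqrt{2\ln k}$ and $(k-1)\bar\Phi(c_k)\sim c_k^4$. Hence $\Phi(c)^{k-1}\le e^{-(\ln k)^2}$ for $c\le c_k$ and large $k$. Lemma 1 gives
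$$\int_{-\infty}^{c_k}e^{\theta c}D_k(c)\,dc\ge-Ck^3c_k\,e^{-(\ln k)^2}\,e^{\theta c_k}\Delta,$$
with $C$ absolute.

By Lemma 2, the integrand is nonnegative for $c\ge c_k$. On $[c_k+1,c_k+2]$ we have $\Phi^k\to1$ and $\phi=k^{-1+o(1)}$. That interval therefore contributes at least $k^{-3}e^{\theta c_k}\Delta$. This exceeds the loss once $k\ge k_0$, uniformly in $V$, $\theta$ and the vocabulary.

**Short shortlists.** Finitely many lengths remain. The next lemma, proved in Appendix A.5, handles each of them.

**Lemma 3 (Fixed length).** *For each $k\ge2$ there is $V_0(k)$ such that the integral in (3) is positive whenever $V\ge V_0(k)$, $\Delta>0$ and $\theta>0$.*

Taking $V_0=\max_{2\le k\le k_0}V_0(k)$ proves the theorem. ∎

## 5 Conclusion

For sufficiently large vocabularies in the isotropic model, one geometry is optimal for top-1 retention, expected rank, logarithmic rank and every other completely alternating loss. Its statistics are those of LLaCO's orthogonal surrogate with the signal multiplied by $\sqrt{V/(V-1)}$. That factor is all the room that embedding design has to improve on the surrogate for these losses. Hard rank cutoffs can have different optimizers.

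## Limitations

Lemma 3 uses compactness. We have not computed $V_0$, and we do not claim that it is below practical vocabulary sizes. We have not settled whether Theorem 1 holds for every $V$, or Corollary 1 for every increasing concave loss.

When $d<V-1$, the ceiling remains valid but is not attained, and we do not identify the best embedding. Mask-biased endpoints and the per-trajectory normalization in $Q$ and $Q_{\log}$ are not covered.

## References

[1] Z. Jia et al., "LLaCO: Continuous diffusion for large language models with competition-aware semantic scheduling," arXiv:2610.32604, 2026.

[2] S. Dieleman et al., "Continuous diffusion for categorical data," arXiv:2211.15089, 2022.

[3] P. Pynadath, J. Shi, and R. Zhang, "CANDI: Hybrid discrete-continuous diffusion models," preprint, 2025.

[4] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the Weak Simplex Conjecture," arXiv:2607.14087, 2026.

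[5] M. Su, K. Yang, H. Xu, and C.-L. I, "The equality cases of the Weak Simplex Conjecture," arXiv:2608.19093, 2026.

[6] A. Mulgund, "Stochastic domination of Gaussian maxima by the regular simplex," arXiv:2609.28452, 2026.

[7] "A proof and some consequences of the spherical cap conjecture," arXiv:2612.06442, 2026.

[8] M. Steiner, "The strong simplex conjecture is false," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[9] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, 2007.

[10] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[11] S. Nakamura and H. Tsuji, "The Gaussian correlation inequality for centered convex sets and the case of equality," arXiv:2504.04337, 2025.

[12] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

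[13] R. L. Plackett, "A reduction formula for normal multivariate integrals," *Biometrika*, vol. 41, 1954.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## Appendix A: Details of Theoretical Analysis

For a list of unit vectors, write its Gram matrix as $I+A$, and set
$$\sigma(A)=\sum_{i<j}\rho_{ij},\qquad\|A\|^2=\sum_{i<j}\rho_{ij}^2 .$$
If $\|A\|\le1/3$, then $I+A\succeq I/2$. A random shortlist satisfies $\mathbb E\sigma(A_S)=\binom k2\bar m$ and $\mathbb E\|A_S\|^2=\binom k2\Delta$. The letter $C$ denotes absolute constants.

Let $\phi_s(x,y)$ be the standard bivariate normal density with correlation $s$. For a pair with correlation $\rho$, Plackett's identity [13] states that
$$G(\rho;x,y):=\operatorname{Cov}\big(\mathbb I\{X_1>x\},\mathbb I\{X_2>y\}\big)=\int_0^\rho\phi_s(x,y)\,ds.\tag{4}$$

### A.1 Shortlist Weights

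**Proof of Proposition 1.** Newton's formula for $x\mapsto f(V-1-x)$ gives
$$f(M)=f(V-1)-\sum_{n=1}^{V-1}(-1)^{n-1}f^{[n]}(V-1-n)\binom{V-1-M}{n}.$$
Subtract the same identity at $M=0$, take expectations and use (1). The resulting weights are
$$\lambda_{n+1}=\binom{V-1}{n}(-1)^{n-1}f^{[n]}(V-1-n)\ge0.$$
They all vanish only if $f$ is constant.

For $f(x)=\ln(2+x)=\int_0^1(1-s^{x+1})\,ds/(-\ln s)$, the inequality $-\ln s\ge1-s$ yields
$$\lambda_{n+1}\le\binom{V-1}n\int_0^1s^{V-1-n}(1-s)^{n-1}ds=\frac1n.\qquad∎$$

### A.2 Loss at Any Level

**Proof of Lemma 1.** Fix $S$, and let $F(A)$ be the probability that all $k$ scores are at most $c$. Suppose first that $\|A\|\le1/3$.

Independent standard normals conditioned to lie below $c$ have second-moment matrix $\Sigma=\nu I+\eta^2\mathbf 1\mathbf 1^\top$, with $0\le\nu\le1$. Jensen's inequality for the density ratio gives
$$\ln\frac{F(A)}{\Phi^k}\ge-\tfrac12\ln\det(I+A)-\tfrac12\operatorname{tr}\big[((I+A)^{-1}-I)\Sigma\big].$$
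Here $\det(I+A)\le1$. Moreover,
$$(I+A)^{-1}-I=-A+A^2(I+A)^{-1}\preceq-A+2A^2.$$
The right side is therefore at least $\eta^2\sigma(A)-2(1+k\eta^2)\|A\|^2$. In particular,
$$F(A)/\Phi^k\ge1+\eta^2\sigma(A)-9(1+k\eta^2)\|A\|^2 .$$

This also holds when $\|A\|>1/3$. In that case $\sigma(A)\le k\|A\|\le3k\|A\|^2$, so the right side is negative. Averaging over $S$ and using $\bar m\ge0$ proves the lemma. ∎

### A.3 Tilting and the Gain within a Block

**Product inequality.** We use the following theorem of Nakamura and Tsuji. Let $f_1,\dots,f_n$ be nonnegative log-concave functions with $0<\mathbb Ef_j(Z)<\infty$ and $\mathbb E[Zf_j(Z)]=0$. Then
$$\mathbb E\prod_jf_j(Z)\ge\prod_j\mathbb Ef_j(Z).\tag{5}$$
This is [11, Theorem 2.4 and Lemma 2.6], with the datum of their Section 2.2 and identity covariances, applied to $f_j(x)e^{-|x|^2/2}$.

**Tilting.** For a closed convex set $\mathcal K$ with nonempty interior, define
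$$\Lambda_{\mathcal K,w}(\xi)=\ln\mathbb E\big[\mathbb I_{\mathcal K}(Z+w)e^{\langle\xi,Z\rangle}\big]=\tfrac12|\xi|^2+\ln\Pr[Z+w+\xi\in\mathcal K],$$
and let $\Psi_{\mathcal K}(w)=\inf_\xi\Lambda_{\mathcal K,w}(\xi)$. The next lemma carries the variational argument of [4] from half-spaces to convex sets.

**Lemma 4.** *For finitely many such sets and every $w$,*
$$\ln\Pr\Big[Z\in\bigcap_j\mathcal K_j\Big]\ge-\tfrac12|w|^2+\sum_j\Psi_{\mathcal K_j}(w).$$

*Proof.* Each $\Psi_{\mathcal K}$ is upper semicontinuous, as an infimum of continuous functions. Taking $\xi=0$ shows that it is nonpositive. If $w\notin\operatorname{int}\mathcal K$, sending $\xi$ to infinity along a separating normal gives $\Psi_{\mathcal K}(w)=-\infty$.

If $w\in\operatorname{int}\mathcal K$, then $\Lambda_{\mathcal K,w}$ is coercive with positive definite Hessian. Its minimizer $\xi(w)$ is therefore unique and smooth in $w$. The second formula for $\Lambda$ then gives $\nabla\Psi_{\mathcal K}(w)=-\xi(w)$.

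We may assume that the right side of the lemma is finite somewhere. It then attains its maximum at a point $w_*$ interior to every $\mathcal K_j$, and stationarity gives $w_*=-\sum_j\xi_j(w_*)$. The functions
$$f_j(x)=\mathbb I_{\mathcal K_j}(x+w_*)\,e^{\langle\xi_j(w_*),x\rangle}$$
are log-concave. They are centered because $\xi_j(w_*)$ is a minimizer. A Gaussian change of measure gives
$$\Pr\Big[Z\in\bigcap_j\mathcal K_j\Big]=e^{-|w_*|^2/2}\,\mathbb E\prod_jf_j(Z).$$
Applying (5) proves the claim at $w_*$, and hence at every $w$. ∎

**Lemma 5 (One block).** *Let $c$ exceed a sufficiently large absolute constant. Take $n\le3e^c$ unit vectors $v_i$ with Gram matrix $I+A$, and numbers $|\delta_i|\le1/c$. Let $F=F(A,\delta)$ be the probability of the event*
$$\mathcal E=\{\langle v_i,Z\rangle\le c+\delta_i\text{ for all }i\},$$
*and put $b=\eta\sum_iv_i+\mathbb E[Z\mid\mathcal E]$. Then $|b|<1/4$ and*
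$$\ln F-|b|^2\ge n\ln\Phi+\eta\sum_i\delta_i+\eta^2\sigma(A)+\frac{\phi^2}{40}\|A\|^2-c^2\phi\,|\delta|^2.\tag{6}$$

*Proof.* Write $x\lesssim y$ for $|x|\le e^{Cc}y$. This notation absorbs fixed powers of $n$ and $c$. Since $e^{Cc}=\phi^{-o(1)}$, any fixed improvement in the exponent of $\phi$ outweighs the hidden factor.

Put $t_i=c+\delta_i$, so that $\phi/3\le\phi(t_i)\le3\phi$. Taylor's theorem gives
$$\sum_i\ln\Phi(t_i)\ge n\ln\Phi+\eta\sum_i\delta_i-2c\phi|\delta|^2.\tag{7}$$
Let $N$ count the indices with $X_i=\langle v_i,Z\rangle>t_i$. Then $1-F=\Pr[N\ge1]\lesssim\phi$. Hölder's inequality, applied in each unit direction, gives $|b|\lesssim\phi^{0.99}$. In particular $|b|<1/4$.

*Case 1: some $\rho_{ij}>1/50$.* By (4), the probability that both $X_i>t_i$ and $X_j>t_j$ is at least its value at correlation $1/50$. Integrating that density over $[c+1,c+2]^2$ bounds it below by $e^{-Cc}\phi^{2/1.02}\ge\phi^{1.97}$. Hence
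$$1-F\le\sum_i\bar\Phi(t_i)-\phi^{1.97}.$$
Using $\ln F\ge-(1-F)-(1-F)^2$ and $-\bar\Phi(t)\ge\ln\Phi(t)$, we obtain
$$\ln F\ge\sum_i\ln\Phi(t_i)+\tfrac12\phi^{1.97}.$$
The terms $|b|^2$, $\eta^2\sigma(A)$ and $\phi^2\|A\|^2$ are all $\lesssim\phi^{1.98}$. Thus (7) implies (6).

*Case 2: every $\rho_{ij}\le1/50$.* Sums of two and three scores have variance at most $2.04$ and $3.12$, respectively. Gaussian tail bounds and union bounds give
$$\Pr[N\ge2]\lesssim\phi^{1.96},\qquad\Pr[N\ge3]\lesssim\phi^{2.88}.$$

*Step 1: expansion to pairs.* We have the exact identity $F=1-S_1+S_2-S_3$, where
$$S_1=\mathbb EN,\qquad S_2=\mathbb E\binom N2,\qquad S_3=\mathbb E\Big[\binom{N-1}2\mathbb I\{N\ge3\}\Big].$$
These terms satisfy
$$S_1\lesssim\phi^{0.99},\qquad S_2\lesssim\phi^{1.94},\qquad S_3\lesssim\phi^{2.85}.\tag{8}$$

Let $\Omega$ be the convex set of parameters $(A,\delta)$ in Case 2 with $\|A\|\le1/3$. On $\Omega$, the bounds (8) also hold for all first and second partial derivatives. To see this, write $S_l$ as the integral of a fixed function against the density of $\mathcal N(-\delta,I+A)$. That function is bounded by $n^2$ and is supported where at least $l$ coordinates exceed $c$. On the density, $\partial_{\delta_i}=\partial_{x_i}$ and $\partial_{\rho_{ij}}=\partial_{x_i}\partial_{x_j}$. Differentiation therefore introduces a polynomial of degree at most four, each fixed moment of which is bounded because $I+A\succeq I/2$. Hölder's inequality with exponents $100$ and $100/99$ gives the claim.

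It follows that $\ln F=-S_1-\frac12S_1^2+S_2$ up to an error $\lesssim\phi^{2.85}$. On $\Omega$, the first two derivatives of this error obey the same bound. Since $S_1$ does not depend on $A$, subtracting the expansion at $A=0$ gives
$$\ln F=\sum_i\ln\Phi(t_i)+\sum_{i<j}G(\rho_{ij};t_i,t_j)+H(A,\delta),\tag{9}$$
where $H$ satisfies the same error bounds.

We have $H(0,\delta)=0$ and $\partial_{\rho_{ij}}H(0,0)=\eta^2-\phi^2$. Taylor's theorem on $\Omega$ therefore yields
$$H-(\eta^2-\phi^2)\sigma(A)\lesssim\phi^{2.85}\big(\|A\|^2+|\delta|^2\big).\tag{10}$$
In the rest of Case 2, (10) follows directly from $\|A\|>1/3$, $H\lesssim\phi^{2.85}$ and $\eta^2-\phi^2\lesssim\phi^3$.

*Step 2: the gain from each pair.* For $x=t_i$ and $y=t_j$,
$$\ln\frac{\phi_s(x,y)}{\phi(x)\phi(y)}=-\tfrac12\ln(1-s^2)+\frac{sxy}{1+s}-\frac{s^2(x-y)^2}{2(1-s^2)}.$$
For $0\le s\le1/50$ and large $c$, this is at least $s\ge\ln(1+s)$. For $-1<s<0$, the first term is at most $|s|/(1+s)$, so the expression is at most
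$$\frac{s(xy-1)}{1+s}\le\frac s{1+s}\le\ln(1+s).$$
For either sign of $\rho$, (4) now gives
$$G(\rho;x,y)\ge\phi(x)\phi(y)\,(\rho+\rho^2/2).$$

Also $\phi(t_i)\phi(t_j)\ge\phi^2/9$ and $\phi(t_i)\phi(t_j)-\phi^2\lesssim\phi^2|\delta|$. Sum over pairs and apply the arithmetic–geometric mean inequality to the term in $\|A\||\delta|$. This gives
$$\sum_{i<j}G(\rho_{ij};t_i,t_j)\ge\phi^2\sigma(A)+\frac{\phi^2}{20}\|A\|^2-e^{Cc}\phi^2|\delta|^2.\tag{11}$$

*Step 3: the barycenter.* We claim that
$$|b|\lesssim\phi^{0.99}|\delta|+\phi^{1.94}\|A\|.\tag{12}$$
On $\Omega$, differentiating a Gaussian translation gives $b=\sum_i(\eta-\partial_{\delta_i}\ln F)\,v_i$. Each coefficient vanishes at $(0,0)$. By Step 1, its $\delta$-derivatives are $\lesssim\phi^{0.99}$ and its $A$-derivatives are $\lesssim\phi^{1.94}$. This proves (12) on $\Omega$.

If $\|A\|>1/3$, use $\mathbb I_{\mathcal E}=1-N+(N-1)_+$ and Hölder's inequality to get
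$$\Big|\mathbb E[Z\,\mathbb I_{\mathcal E}]+\sum_i\phi(t_i)v_i\Big|\lesssim\phi^{1.94}.$$
Since $1-F\lesssim\phi$ and $\eta-\phi(t_i)\lesssim\phi^2+\phi|\delta_i|$, (12) follows again.

Finally, insert (7), (10) and (11) into (9), and subtract the square of (12). For large $c$, the errors proportional to $\|A\|^2$ total at most $\phi^2\|A\|^2/40$. Those proportional to $|\delta|^2$ total at most $c^2\phi|\delta|^2$. This proves (6). ∎

### A.4 Gain at High Levels

This section proves Lemma 2. Throughout, $c$ is sufficiently large and $k\phi\le c^5$.

**Blocks and tilts.** Put $n_0=\min(k,\lceil e^c\rceil)\ge2$. Partition the $k$ positions into blocks with sizes between $n_0$ and $2n_0$. Fill the positions with a uniform sample $S$ drawn without replacement. For each block $B$, define
$$\mathcal K_B=\{x:\langle v_i,x\rangle\le c\text{ for all }i\in B\},\qquad\xi_B=\eta\sum_{i\in B}v_i .$$
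Set $\xi=\sum_B\xi_B$ and $w=-\xi+\eta(k-1)q$. By (2), the threshold shift of a token $i\in B$ is
$$\delta_i:=-\langle v_i,w+\xi_B\rangle=\eta\Big[\sum_{j\in S\setminus B}(\rho_{ij}-m_i)-(|B|-1)m_i\Big].\tag{13}$$
Let $\mathcal G$ be the event that every $|\delta_i|\le1/c$.

**A fixed sample in $\mathcal G$.** The gradient of $\Lambda=\Lambda_{\mathcal K_B,w}$ at $\xi_B$ is the vector $b$ of Lemma 5. Its Hessian at $\zeta$ is $\operatorname{Cov}(Z\mid Z+w+\zeta\in\mathcal K_B)$.

For $s=|\zeta-\xi_B|\le1$, the conditioning event has probability at least $1-3e^c\bar\Phi(c-2)=1-o(1)$. Cauchy–Schwarz in each unit direction shows that the Hessian is then at least $I/2$. Hence
$$\Lambda(\zeta)\ge\Lambda(\xi_B)-|b|s+s^2/4\qquad(s\le1).$$
At $s=1$ this exceeds $\Lambda(\xi_B)$. By convexity, the global infimum lies in the unit ball around $\xi_B$, so
$$\Psi_{\mathcal K_B}(w)\ge\tfrac12|\xi_B|^2+\ln F(A_B,\delta_B)-|b|^2 .$$

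Apply (6), together with the identities
$$\eta\sum_{i\in B}\delta_i=-\langle\xi_B,w+\xi_B\rangle,\qquad\eta^2\sigma(A_B)=\tfrac12\big(|\xi_B|^2-\eta^2|B|\big).$$
The result is
$$\Psi_{\mathcal K_B}(w)\ge|B|\big(\ln\Phi-\tfrac12\eta^2\big)-\langle\xi_B,w\rangle+\frac{\phi^2}{40}\|A_B\|^2-c^2\phi|\delta_B|^2 .$$
Now use Lemma 4 and $-\frac12|w|^2-\langle\xi,w\rangle=\frac12|\xi|^2-\frac12|w+\xi|^2$. On $\mathcal G$ we obtain
$$\Pr\Big[\max_{i\in S}X_i\le c\;\Big|\;S\Big]\ge\Phi^ke^T,$$
where
$$T=\eta^2\sigma(A_S)-\tfrac12\eta^2(k-1)^2|q|^2+\frac{\phi^2}{40}\sum_B\|A_B\|^2-c^2\phi\sum_{i\in S}\delta_i^2 .$$

**Averaging over the sample.** By (2), the first two terms of $T$ have combined mean
$$\tfrac12\eta^2(k-1)\,\bar m\,\frac{V-k}{V-1}\ge0 .$$
The third term has mean at least $kn_0\phi^2\Delta/160$.

To bound the shifts, condition on the token $i$ at a given position, and let $\Delta_i=\frac1{V-1}\sum_{j\ne i}\rho_{ij}^2$. The sum in (13) is a centered sum sampled without replacement. By Hoeffding's comparison [14, Theorem 4], its expectation under any continuous convex function is at most the corresponding expectation with replacement. Its second and fourth moments are therefore at most $k\Delta_i$ and $4k\Delta_i+3k^2\Delta_i^2$.

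Put $\Gamma=\phi\,(k+n_0^2)$. Since $m_i^2\le\Delta_i\le1$, averaging over $i$ gives
$$\mathbb E\delta_i^2\le C\phi\,\Gamma\Delta,\qquad\mathbb E\delta_i^4\le C\phi^2\Gamma^2\Delta.$$
Markov's inequality then gives $\Pr[\mathcal G^c]\le Cc^4\Gamma^2k\phi^2\Delta$.

Every sample satisfies $1+T\le1+Ck^2\phi^2\le Cc^{10}$. Therefore
$$\frac{D_k(c)}{\Phi^k}\ge\mathbb E[\mathbb I_{\mathcal G}(1+T)]-1\ge\mathbb ET-Cc^{10}\Pr[\mathcal G^c]\ge k\phi^2\Delta\Big[\frac{n_0}{160}-Cc^{14}(\Gamma+\Gamma^2)\Big].$$

If $n_0=\lceil e^c\rceil$, then $\Gamma\le c^5+1$. Otherwise $n_0=k\le e^c$ and $\Gamma\le2e^{2c}\phi$. In both cases the bracket is at least $n_0/200$ for large $c$. Since $kn_0\ge4$, Lemma 2 follows. ∎

### A.5 Shortlists of Fixed Length

This section proves Lemma 3. Fix $k$, and suppose the lemma fails. Then there is a sequence of instances with $V\to\infty$, $\Delta>0$ and
$$\int e^{\theta c}D_k(c)\,dc\le0.\tag{14}$$
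Pass to a subsequence along which $\theta\to\theta_*\in[0,\infty]$ and $\Delta\to\Delta_*$. Choose $c_1\ge c_0$ with $k\phi(c_1)\le c_1^5$, so that Lemma 2 applies to every $c\ge c_1$.

**Unbounded signal.** By Lemma 1, the levels below $c_1$ contribute at least $-C_ke^{\theta c_1}\Delta$ to (14), where $C_k$ depends only on $k$. By Lemma 2, higher levels contribute nonnegatively, and $[c_1+1,c_1+2]$ contributes at least $C_k^{-1}e^{\theta(c_1+1)}\Delta$. Thus $\theta_*<\infty$.

The same lemmas bound $e^{\theta c}D_k(c)/\Delta$ below by a fixed integrable function, so Fatou's lemma applies.

**Vocabularies far from the simplex.** Suppose $\Delta_*>0$. Let $L$ be the fraction of all $V$ scores that are at most $c$. Then
$$D_k(c)+\Phi^k=\mathbb EL^k+O(k^2/V)\ge(\Phi^2+\operatorname{Var}L)^{k/2}-o(1).$$
Keeping only the second Hermite component of $L$ gives
$$\operatorname{Var}L\ge\frac{c^2\phi^2}{2V^2}\sum_{i,j}\langle v_i,v_j\rangle^2\ge\tfrac12c^2\phi^2\Delta.$$
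Hence $\liminf D_k(c)>0$ for every $c\ne0$. Fatou's lemma contradicts (14).

**Vocabularies near the simplex.** We are left with $\Delta\to0$. Individual correlations may still be large. We show that distinct pairs in a shortlist nevertheless interact negligibly.

Let $R$ be the full Gram matrix of the $v_i$. Then $\|R\|_{\rm op}\le1+V\sqrt\Delta=o(V)$. By positive semidefiniteness and (2),
$$\max_i\sum_jR_{ij}^2\le\|R\|_{\rm op}=o(V),\qquad\sum_im_i^2\le\|R\|_{\rm op}|q|^2=o(V)\,\bar m .\tag{15}$$
Order $S$ randomly. We claim that any two distinct pairs of positions $e,e'$ satisfy
$$\mathbb E\rho_e^2\rho_{e'}^2=o(\Delta),\qquad\mathbb E\rho_e\rho_{e'}=o(\Delta+\bar m).\tag{16}$$

For the first estimate, reveal last an endpoint of $e'$ outside $e$, and use the first bound in (15). For the second, the sums over distinct tokens are
$$U:=\sum_{i,j,l}\rho_{ij}\rho_{il}=(V-1)^2\sum_im_i^2-V(V-1)\Delta,$$
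$$\sum_{i,j,l,n}\rho_{ij}\rho_{ln}=\big(V(V-1)\bar m\big)^2-4U-2V(V-1)\Delta .$$
Divide by the number of terms, and use (15) and $\bar m\le\sqrt\Delta\to0$. This proves (16).

Now fix $c$ and write $G_c(\rho)=G(\rho;c,c)$. With $F$ as in Appendix A.2, consider
$$\mathcal R(A)=F(A)-\Phi^k-\Phi^{k-2}\sum_eG_c(\rho_e).$$
This function is continuous on the compact set $\{I+A\succeq0\}$ and smooth near $0$. It vanishes on every coordinate axis. Its second-order Taylor polynomial at $0$ is therefore a combination $\mathcal Q(A)$ of products $\rho_e\rho_{e'}$ with $e\ne e'$.

Extended by zero at the origin, $(\mathcal R-\mathcal Q)/\|A\|^2$ is continuous and vanishes on the axes. The function $\sum_{e\ne e'}\rho_e^2\rho_{e'}^2/\|A\|^2$ is continuous and positive off the axes. By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$, depending also on $k$ and $c$, such that
$$|\mathcal R-\mathcal Q|\le\varepsilon\|A\|^2+C_\varepsilon\sum_{e\ne e'}\rho_e^2\rho_{e'}^2 .$$
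Together with (16), this gives $\mathbb E\mathcal R(A_S)=o(\Delta+\bar m)$.

Write $G_c(\rho)=\phi^2\rho+\rho^2\omega_c(\rho)$. By (4), $\omega_c$ is continuous on $[-1,1]$ and $|\omega_c|\le C(1+c^2)e^{-c^2/2}$. Let $\mu$ be the probability measure that gives each $\rho_{ij}$, $i\neq j$, weight proportional to $\rho_{ij}^2$. We have shown that
$$D_k(c)=\binom k2\Phi^{k-2}\Big(\phi^2\bar m+\Delta\int\omega_c\,d\mu\Big)+o(\Delta+\bar m).$$

Pass to a subsequence along which $\mu$ converges weakly to $\mu_*$. For each fixed $c$, the terms involving $\bar m$ have a nonnegative sum eventually. Fatou's lemma, Fubini's theorem and (14) therefore give
$$\int\Big[\int W(c)\,\omega_c(\rho)\,dc\Big]d\mu_*(\rho)\le0,\qquad W(c)=e^{\theta_*c}\,\Phi(c)^{k-2}.\tag{17}$$

**Convexity after integration.** Let $\chi(\rho)=\int W(c)G_c(\rho)\,dc$. Substituting $c=x\sqrt{1+\rho}$ in (4) gives
$$\chi'(\rho)=\frac1{2\pi\sqrt{1-\rho}}\int_0^\infty\Big[W\big(x\sqrt{1+\rho}\big)+W\big(-x\sqrt{1+\rho}\big)\Big]e^{-x^2}dx .$$
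For $c\ge0$,
$$W'(c)=e^{\theta_*c}\big[\theta_*\Phi^{k-2}+(k-2)\Phi^{k-3}\phi\big]\ge W'(-c).$$
The integral in $\chi'$ is thus positive and nondecreasing in $\rho$. Hence $\chi''>0$ on $(-1,1)$.

The inner integral in (17) equals $(\chi(\rho)-\rho\chi'(0))/\rho^2$, interpreted as $\chi''(0)/2$ at zero. It is therefore positive throughout $[-1,1]$, which contradicts (17). ∎

### A.6 The Top Half

**Proof of Proposition 2.** In an antipodal vocabulary, exactly half of the scores are positive almost surely. The source lies in the top half exactly when $\langle u_I,y\rangle>0$, which has probability $\Phi(h)$.

For the simplex, let $\mathcal T_i$ be the set of states that rank $i$ in the top half. By symmetry, its standard Gaussian measure is $1/2$. The Neyman–Pearson lemma gives
$$\Pr[hu_i+g\in\mathcal T_i]\le\Phi(h),$$
with equality only if $\mathcal T_i$ agrees almost everywhere with $\{\langle u_i,y\rangle>0\}$.

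The simplex scores range over all vectors with zero sum. There is therefore a nonempty open set of states on which $i$ is ranked second but has a negative score. Since $V/2\ge2$, the inequality is strict. ∎

### A.7 The Explicit Ceiling

**Proof of Proposition 3.** Orthonormal tokens have shortlist retention $p_k(h)$. We bound $P_k-p_k(h)$ in two ways.

First, draw $k$ tokens with replacement. Given $g$, their scores $\langle u_i,g\rangle$ are independent and identically distributed. By Jensen's inequality, all are at most $c$ with probability at least $\Phi^k$. Let $J$ be the number of distinct tokens drawn. The likelihood formula of Sec. 4.1 then gives $\mathbb E[JP_J]\le kp_k(h)$, where $P_1=1$. Since $P_J\ge P_k$ and $\mathbb EJ\ge k-\binom k2/V$,
$$P_k-p_k(h)\le\frac{k-1}{2V}.$$

Second, [4, Corollary 2.8] states that any $k$ equiprobable unit signals are decoded correctly with probability at most $p_k(h\sqrt{k/(k-1)})$. Let $Y_*$ be the maximum of $k-1$ independent standard normals. For $x>0$,
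$$xp_k'(x)=\mathbb E[x\phi(x-Y_*)]\le\frac1{\sqrt{2\pi e}}+\frac{\mathbb E(Y_*)_+}{\sqrt{2\pi}}\le\beta_V,$$
because $\mathbb E(Y_*)_+\le\sqrt{2\ln k}$. Integrating in $\ln x$ gives
$$P_k-p_k(h)\le\frac{\beta_V}{2(k-1)}.$$

Proposition 1 now yields
$$\mathbb E\ln(1+r^\perp)-\mathbb E\ln(1+r)\le\sum_{n\ge1}\min\Big\{\frac1{2V},\frac{\beta_V}{2n^2}\Big\}\le\int_0^\infty\min\Big\{\frac1{2V},\frac{\beta_V}{2x^2}\Big\}dx=\sqrt{\frac{\beta_V}V}.\qquad∎$$
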